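# A Sharp Threshold for Exactly Fair Low-Rank Projections of Equal-Variance Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$k$ projection is fair, in the sense of Vu et al. (2022), if all subgroups have the same expected reconstruction error. We ask how many subgroups in $\mathbb R^d$ can always be treated fairly, assuming only that they have the same total variance. The answer is exactly $\binom{k+2}{2}$ when $d\ge 24k^5$. It is $(1-o(1))\min\{\binom{k+2}{2},d\}$ when $d\to\infty$ and $k=o(d)$. For $k\le d/2$, exceeding this minimum by a factor $1+\zeta\le 2$ allows subgroups of unit total variance to force an error gap of $\sqrt{\zeta k}/(7d)$. For fixed $\zeta$, this is within a factor $O(\sqrt{\log(k+1)})$ of the gap of a projection drawn at random without looking at the data.

## 1 Introduction

A sensitive attribute often takes many values, particularly when it combines several characteristics. If principal component analysis (PCA) is applied to such data, a single projection must serve every subgroup. Vu et al. (2022) call a projection fair when the subgroup reconstruction errors coincide. They note that fair projections may fail to exist, and therefore penalize the error gap in a distributionally robust model. Their Appendix B extends the model to $m$ subgroups by penalizing the largest pairwise gap. It leaves open how small this gap can be made, by their method or any other.

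One obstacle is trivial: a subgroup whose covariance is twice that of another always has twice the error. We remove it by assuming equal total variances. Equivalently, we measure each error as a fraction of that subgroup's variance. The remaining obstacles are geometric, and they depend on the number of subgroups.

Exact equality has mostly been studied for two subgroups (Samadi et al., 2018; Matakos et al., 2025; Shen et al., 2025). Shen et al. use the convexity of the joint numerical range of two symmetric matrices in dimension $d\ge3$ (Brickman, 1961; Au-Yeung & Tsing, 1984). In our setting, this convexity handles three subgroups. For many subgroups, Tantipongpipat et al. (2019) apply the rank reduction of Barvinok (1995) and Pataki (1998), which leaves $O(\sqrt m)$ fractional eigenvalues. Rounding these eigenvalues up preserves lower bounds on captured variance, but destroys equalities. The number $\binom{k+2}{2}$ is known as a threshold for positive semidefinite solutions of rank $k$ (Barvinok, 2001). Those solutions need not be projections. For $k=d/2$, a Borsuk–Ulam theorem for Grassmannians is also available (Karasev, 2010). We are not aware of an earlier sharp threshold for projections with $2\le k=o(d)$.

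**Contributions.** Let $b_k=\binom{k+2}{2}$ and $k\le d/2$, and suppose that all subgroups have the same total variance.

- We show that more than $\min\{b_k,d\}$ subgroups can rule out fairness, and we bound the resulting gap from both sides (Theorem 1).
- We show that $b_k$ subgroups always admit a fair projection when $d\ge24k^5$ (Theorem 2).
- For large $d$, we show that $(1-5d^{-1/100})\min\{b_k,d-k\}$ subgroups always admit one (Theorem 3). Thus, for $k=o(d)$, the threshold grows quadratically until $k\approx\sqrt{2d}$ and then saturates.
- As the main tool, we prove a solvability criterion for quadratic equations (Theorem 4). It applies to much larger systems than the criterion of Barvinok & Rudelson (2022).

For example, take $k=3$, as in the main experiments of Vu et al., and $d>660$. Any ten subgroups of equal total variance admit a fair projection, and some sets of eleven do not.

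Our positive results are existence statements and do not optimize the total error. When $k$ is proportional to $d$, our bounds differ asymptotically by the factor $d/(d-k)\le2$. All proofs are in the appendix.

## 2 Fair Projections for Many Subgroups

### 2.1 The Fairness Capacity

Subgroup $a\in\{1,\dots,m\}$ has a second moment matrix $M_a\succeq0$, normalized so that $\operatorname{tr}M_a=1$. Every such matrix arises from a finite centered sample. If $V\in\mathbb R^{d\times k}$ satisfies $V^\top V=I_k$ and $P=VV^\top$, the reconstruction error of subgroup $a$ is $1-\langle P,M_a\rangle$. The unfairness measure of Vu et al. is then
$$\mathbb U_{\max}(P)=\max_{a,a'}|\langle P,M_a-M_{a'}\rangle|.$$
Throughout, $p=k/d$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

**Definition 1 (Unavoidable gap and capacity).** The unavoidable gap is
$$\Gamma(m,k,d)=\max_{M_1,\dots,M_m}\ \min_P\ \mathbb U_{\max}(P),$$
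where $P$ ranges over the orthogonal projections of rank $k$. The capacity $m^\star(k,d)$ is the largest $m$ with $\Gamma(m,k,d)=0$.

Since $\mathbb U_{\max}(P)=\mathbb U_{\max}(I-P)$, it suffices to consider $k\le d/2$.

**Lemma 1 (Reformulation).** We have $m\le m^\star(k,d)$ if and only if any $m-1$ traceless symmetric matrices $S_a$ admit a rank-$k$ orthogonal projection $P$ with $\langle P,S_a\rangle=0$ for all $a$.

**Remark 1 (Two subgroups).** The impossibility result in Section 2.2 of Vu et al. states that a fair projection exists exactly when $S=M_0-M_1$ has rank at most $k$. This condition is sufficient but not necessary: take $S=\operatorname{diag}(1,-1)$ and $V=(1,1)^\top/\sqrt2$. By Ky Fan's principle and connectedness, the correct condition is that zero lies between the sums of the $d-k$ smallest and the $d-k$ largest eigenvalues of $S$. This always holds when $\operatorname{tr}S=0$.

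### 2.2 The Unavoidable Gap

There are two reasons why a projection cannot imitate $pI_d$, which would treat all subgroups equally. A principal submatrix of order $k+1$ must be singular, and no vector can satisfy $Pv=pv$ unless it is zero. These obstructions take $b_k$ and $d$ linear equations, respectively.

**Theorem 1 (Impossibility result).** Let $1\le k\le d/2$ and $0<\zeta\le1$. If $m\ge(1+\zeta)\min\{b_k,d\}$, then
$$\frac{\sqrt{\zeta k}}{7d}\ \le\ \Gamma(m,k,d)\ \le\ C\,\frac{\sqrt{k\log m}+\log m}{d},$$
where $C$ is an absolute constant. A uniformly random projection meets the upper bound in expectation. In particular, $m^\star(k,d)\le\min\{b_k,d\}$.

The lower bound holds for every projection, so no choice of penalty, ambiguity radii or solver can improve it. For $m\le2\min\{b_k,d\}$, the upper bound is $O(\sqrt{k\log(k+1)}/d)$.

## 3 The Fairness Threshold

### 3.1 Few Components

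**Theorem 2 (Exact threshold).** If $d>2k\,b_k(b_k+k-2)$, and in particular if $d\ge24k^5$, then $m^\star(k,d)=b_k$.

The proof finds a low-rank positive semidefinite matrix and lengthens the columns of a factor into unit vectors. The added vectors are chosen successively so that all cross terms vanish, a device used for quantum codes (Knill et al., 2000; Li & Poon, 2011). We need two known facts, which we prove for completeness. The first is the Barvinok–Pataki argument, and the second is a form of a result of Agrachev (1988).

**Lemma 2 (Rank reduction).** Suppose that $t$ affine equations have a solution with $0\preceq X\preceq\theta I$. Then some solution of minimum trace in this range has $f$ eigenvalues in $(0,\theta)$, where $f(f+1)/2\le t$.

**Lemma 3 (Common zero).** Let $T_1,\dots,T_n$ be symmetric operators on a Euclidean space of dimension at least $n$. Suppose that every linear combination of them has a nonnegative $n$-th largest eigenvalue. Then some unit vector $u$ satisfies $u^\top T_au=0$ for all $a$.

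### 3.2 Any Number of Components

**Theorem 3 (Asymptotic threshold).** There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $1\le k\le d/2$, we have $\Gamma(m,k,d)=0$ whenever
$$m\le(1-5d^{-1/100})\min\{b_k,\ d-k\}.$$
Moreover, $m^\star(k,d)/\min\{b_k,d\}\to1$ if $d\to\infty$ and $k=o(d)$.

We have not optimized the exponent or $d_0$. Small ranks are covered by Theorem 2, and large ranks can be split into pieces. The essential case is the following.

**Proposition 1 (Intermediate ranks).** Let $d$ be sufficiently large, $\eta=d^{-1/100}$ and $d^{1/6}\le k\le4d^{2/3}$. If $m\le(1-4\eta)\min\{k^2/2,d\}$, then $m\le m^\star(k,d)$.

To describe the proof, we measure how strongly a space of quadratic forms depends on a single direction.

**Definition 2 (Coherence).** For a linear space $\mathcal Q$ of symmetric matrices with Frobenius-orthonormal basis $Q_1,\dots,Q_N$, let $\sigma(\mathcal Q)=\|\sum_aQ_a^2\|$. The sum does not depend on the basis.

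Coherence can be reduced by shrinking a few directions. The argument is a log-determinant scaling in the spirit of Forster (2002).

**Lemma 4 (Scaling).** Let $\mathcal T$ be a space of symmetric $d\times d$ matrices of dimension $m\le d$, whose nonzero elements have rank greater than $d/2$. For every $\beta>4$, there is a matrix $0\prec Y\preceq I$ with
$$\sigma(Y^{1/2}\mathcal TY^{1/2})\le\beta\qquad\text{and}\qquad\operatorname{rank}(I-Y)\le m/\beta.$$

We split $pI=p(I-Y)+pY$. Lemma 2 replaces the first part by a matrix $V_0V_0^\top$ of rank less than $k$, which uses $m<k^2/2$. We then construct a Gaussian matrix $Z$ such that $V=V_0+Y^{1/2}Z$ is fair and orthonormal in expectation, and the fairness equations have no cross terms. This uses $m<d$. The next section turns these identities in expectation into exact ones.

## 4 Solving Incoherent Quadratic Systems

**Theorem 4 (Solvability).** For every $\kappa>0$ there is $D_0$ with the following property. Let $D\ge D_0$ and $\rho=D^{-\kappa}$. Let $\mathcal F$ be a linear space of polynomials on $\mathbb R^D$ of the form
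$$x\mapsto x^\top Qx-\operatorname{tr}Q+2\ell^\top x,\qquad Q=Q^\top,$$
each satisfying $\|\ell\|\le\rho\|Q\|_F$. If the space $\mathcal Q$ of their quadratic parts has $\sigma(\mathcal Q)\le\rho^2$, then the polynomials in $\mathcal F$ have a common real zero.

Barvinok & Rudelson (2022) prove solvability for $\ell=0$ when $\sigma(\mathcal Q)\le c/N$, where $N=\dim\mathcal Q$. Since $\sigma(\mathcal Q)\ge N/D$, their condition requires $N=O(\sqrt D)$. At our transition point, $N$ has order $d$ and $D$ has order $d^{3/2}$, so that requirement fails.

Our proof starts from a Gaussian vector and makes a bounded number of polynomial corrections. Each correction shrinks both the mean of the residual and its derivative with respect to the Gaussian input. Brouwer's theorem then gives an exact zero.

## A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 1.** Given the subgroups, take $S_a=M_a-M_m$. Given traceless matrices, take $M_m=I/d$ and $M_a=I/d+tS_a$ for small $t>0$. ∎

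**Proof of Theorem 1.** Repeating a subgroup does not change the gap, so we may use fewer than $m$ subgroups. Write $u=\mathbb U_{\max}(P)$.

*Case $b_k\le d$.* We use the rank argument for perturbed identity matrices (Alon, 2009). Let $r=k+\lceil\zeta k/3\rceil$, so that $r\le2k\le d$. Take the matrices
$$I/d,\qquad e_ie_i^\top\ \ (i\le r),\qquad \tfrac12(e_i+e_j)(e_i+e_j)^\top\ \ (i<j\le r).$$
There are at most $m$ of them, because $r(r+1)/2\le(1+\zeta/3)^2b_k<m$.

Comparing each subgroup with $I/d$ shows that every entry of the leading $r\times r$ block of $P-pI$ has absolute value at most $2u$. This block has the eigenvalue $-p$ with multiplicity at least $r-k$. Its Frobenius norm therefore gives $(r-k)p^2\le4r^2u^2$. Hence $u\ge\sqrt{\zeta k/3}/(4d)\ge\sqrt{\zeta k}/(7d)$.

*Case $d<b_k$.* Partition $\{2,\dots,d\}$ into $t=\min\{\lceil\zeta d\rceil,d-1\}$ nonempty blocks of size at most $2/\zeta$. Take $e_1e_1^\top$ and, for each block $J$, the matrices
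$$B_J=\frac12e_1e_1^\top+\frac1{2|J|}\sum_{j\in J}e_je_j^\top,\qquad B_J+\frac{e_1e_j^\top+e_je_1^\top}{2\sqrt{|J|}}\quad(j\in J).$$
These $d+t\le m$ matrices are positive semidefinite and have trace one. They give $P_{1j}^2\le2u^2/\zeta$ for $j\ge2$. Since $P^2=P$,
$$P_{11}(1-P_{11})=\sum_{j\ge2}P_{1j}^2\le2du^2/\zeta.$$
Also, $p-P_{11}=\frac2d\sum_J|J|(\langle P,B_J\rangle-P_{11})$, so $|p-P_{11}|\le2u$. If $u\le p/4$, then $p/2\le P_{11}\le3/4$, and the display gives $u\ge\sqrt{\zeta k}/(4d)$. If $u>p/4$, the same bound is immediate.

Taking $\zeta=1/\min\{b_k,d\}$ proves the bound on $m^\star$.

*Upper bound.* Let $P$ be uniformly random. For a unit vector $v$, the variable $v^\top Pv$ has the law of $\xi=\sum_{i\le k}g_i^2/\|g\|^2$, with $g$ standard Gaussian. The variable $\xi$ is independent of $\|g\|$. Jensen's and Bernstein's inequalities give, for $q\ge1$,
$$d\,\|\xi-p\|_{L^q}\le\Big\|\sum_{i\le d}(\mathbf 1_{i\le k}-p)(g_i^2-1)\Big\|_{L^q}\le C'(\sqrt{kq}+q).$$
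Each $M_a$ is a convex combination of matrices $vv^\top$, so $d(\langle P,M_a\rangle-p)$ satisfies the same bound. Take $q=1+\log m$, and bound the expected maximum of $m$ variables by $m^{1/q}$ times their largest $L^q$ norm. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 2.** Choose a trace minimizer $X$ that is an extreme point of the compact convex feasible set. Suppose that $f(f+1)/2>t$. Then some nonzero symmetric $\Delta$, supported on the eigenvectors with eigenvalues in $(0,\theta)$, solves the homogeneous equations. Both $X\pm s\Delta$ are feasible for small $s$, a contradiction. ∎

**Proof of Lemma 3.** Write $\phi(u)=(u^\top T_au)_a$. If there is no common zero, then some $\delta>0$ satisfies $\|\phi(u)\|>\delta\|u\|^2$ for all $u\ne0$.

For $y$ in the unit sphere $\mathbb S^{n-1}$, let $R_y$ be the positive part of $\sum_ay_aT_a+\delta I$. It is continuous in $y$ and has rank at least $n$. The semialgebraic set $\bigcup_y\ker R_y$ is a union of subspaces of codimension at least $n$ over $n-1$ parameters. It therefore misses some vector $x$.

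The vectors $u_t(y)=((1-t)R_y+tI)x$ are nonzero for $t\in[0,1]$. Thus $h_t=\phi(u_t)/\|\phi(u_t)\|$ is a homotopy of self-maps of $\mathbb S^{n-1}$, and $h_1$ is constant. At $t=0$,
$$y^\top\phi(u_0(y))\ge-\delta\|u_0(y)\|^2>-\|\phi(u_0(y))\|.$$
So $h_0(y)\neq-y$ for every $y$, and $h_0$ is homotopic to the identity. This is impossible, since a sphere is not contractible. ∎

**Proof of Theorem 2.** By Theorem 1 and Lemma 1, it suffices to treat $n=b_k-1$ traceless matrices $S_a$. Let $\Phi(X)=(\langle X,S_a\rangle)_a$ and $h=2n+2k-2$. The hypothesis reads $d>k(n+1)h$. For a subspace $E$, define the compact convex set
$$\mathcal W(E)=\{\Phi(X):X\succeq0,\ \operatorname{tr}X=1,\ \operatorname{range}X\subseteq E\}.$$

We claim that some $s\in\mathbb R^n$ satisfies
$$s\in\mathcal W(E)\ \text{ whenever }\operatorname{codim}E\le h,\qquad -(k-1)s\in\mathcal W(\mathbb R^d).\tag{1}$$
By Helly's theorem, it suffices to satisfy any $n+1$ of these conditions. Let $E$ be the intersection of the subspaces involved. Its codimension $c$ is less than $d/k$. Put $s=\Phi(P_E)/(d-c)$, where $P_E$ is the projection onto $E$. This point satisfies the selected conditions of the first kind. Since $\Phi(I)=0$,
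$$-(k-1)s=\Phi\Big(\frac{k-1}{d-c}P_{E^\perp}\Big).$$
The matrix on the right has trace at most one. Adding a multiple of $I$ raises its trace to one without changing $\Phi$. This proves (1).

By (1), the $n$ equations
$$\Phi(X)+(k-\operatorname{tr}X)s=0\tag{2}$$
have a positive semidefinite solution of trace one. Lemma 2 with $\theta=2$ gives a solution of trace at most one, whose rank is at most $k$ because $n<b_k$. Write it as $X=\sum_{i\le k}v_iv_i^\top$, with the $v_i$ orthogonal and possibly zero.

We now choose unit vectors $w_1,\dots,w_k$ with $\Phi(w_iw_i^\top)=s$ and
$$w_i\in E_i=\{v_1,\dots,v_k,\ w_1,\dots,w_{i-1},\ S_1v_i,\dots,S_nv_i\}^\perp.$$
Any subspace of codimension $n-1$ in $E_i$ has codimension at most $h$ in $\mathbb R^d$. By (1), no combination of the matrices $S_a-s_aI$ is negative definite on such a subspace. By the Courant–Fischer theorem, Lemma 3 applies to their compressions to $E_i$, and it supplies $w_i$.

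The vectors $v_i+\sqrt{1-\|v_i\|^2}\,w_i$ are orthonormal. If $P$ projects onto their span, then $\Phi(P)$ is the left side of (2), which is zero. ∎

**Proof of Lemma 4.** Fix an orthonormal basis $T_a$ of $\mathcal T$. On $0\prec Y\preceq I$, consider
$$\Psi(Y)=\log\det\big[\operatorname{tr}(T_aYT_b Y)\big]_{a,b}-2\beta\log\det Y.$$

We first show that $\Psi$ attains its minimum. Let $j=\lceil3d/4\rceil$. A symmetric matrix whose compression to a $j$-dimensional subspace $E$ vanishes has rank at most $2(d-j)\le d/2$. By compactness, there is $c>0$ with $\|P_ETP_E\|_F^2\ge c\|T\|_F^2$ for all such $E$ and all $T\in\mathcal T$.

Let $y_*$ be the $j$-th largest eigenvalue of $Y$. The Gram matrix in $\Psi$ is then at least $cy_*^2I$, and $\det Y\le y_*^{d/4}$. Since $m\le d$,
$$\Psi(Y)\ge m\log c-(2\beta-8)\log\det Y.$$
This tends to infinity as $\det Y\to0$, so a minimizer $Y$ exists.

Let $\Sigma$ be the sum of squares of an orthonormal basis of $Y^{1/2}\mathcal TY^{1/2}$. A change of basis alters $\Psi$ only by a constant. Hence the derivative of $\Psi$ along $Y^{1/2}(I+sB)Y^{1/2}$ at $s=0$ is $2\langle\Sigma-\beta I,B\rangle$.

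Every $B\preceq0$ is a feasible direction, so $\Sigma\preceq\beta I$. The projection onto the range of $I-Y$ is also a feasible direction. This gives $\beta\operatorname{rank}(I-Y)\le\operatorname{tr}\Sigma=m$. ∎

**Proof of Proposition 1.** Let $S_1,\dots,S_{m-1}$ be traceless, and put $\mathcal T=\operatorname{span}\{I,S_1,\dots,S_{m-1}\}$.

*Step 1: generic position.* The set of tuples admitting a fair projection is closed, by compactness. It therefore suffices to treat a dense set of tuples. The traceless parts of symmetric matrices of rank at most $d/2$ form a semialgebraic cone. Its codimension among traceless matrices is at least $d^2/8-1>m$. For a generic tuple, no nontrivial combination of the $S_a$ lies in this cone. We may thus assume that $\dim\mathcal T=m$ and that Lemma 4 applies.

*Step 2: the deterministic part.* Set $\beta=d^{1/12}$ and $\theta=d^{-1/24}$. Take $Y$ from Lemma 4, and put $r=\operatorname{rank}(I-Y)$ and $\tau=\operatorname{tr}Y$. Then
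$$r\le d/\beta,\qquad \tau-m\ge d-r-m\ge\eta d.\tag{3}$$
The matrix $p(I-Y)$ has norm at most $\theta$ and trace at most $k/\beta$. Lemma 2 gives $0\preceq X\preceq\theta I$ with
$$\langle X+pY-pI,T\rangle=0\quad\text{for all }T\in\mathcal T,\tag{4}$$
and
$$\operatorname{rank}X\le\sqrt{2m}+\frac{k}{\beta\theta}\le(1-2\eta)k+kd^{-1/24}\le(1-\eta)k.$$
Let $k_1=\lfloor(1-\eta)k\rfloor$ and $k_2=k-k_1\ge\eta k$. Write $X=V_0V_0^\top$, where $V_0\in\mathbb R^{d\times k}$ has orthogonal columns and its last $k_2$ columns are zero. Then
$$H=I_k-V_0^\top V_0=\operatorname{diag}(H_1,I_{k_2}),\qquad \tfrac12I\preceq H_1\preceq I.$$

*Step 3: the Gaussian part.* Let $\mathcal N=\{Y^{1/2}TV_0:T\in\mathcal T\}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^{d\times k}$ onto $\mathcal N^\perp$. We construct a centered Gaussian matrix $Z=[Z_1,Z_2]$ whose covariance operator $\mathcal C$ satisfies
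$$\frac{\Pi}{2d}\preceq\mathcal C\preceq\frac{\Pi}{\eta d},\qquad \mathbb EZZ^\top=pI_d,\qquad\mathbb EZ^\top YZ=H.\tag{5}$$

For the first $k_1$ columns, regard $\mathcal N$ as a subspace of $\mathbb R^{d\times k_1}$. Given a symmetric matrix $W$ with $\tau^{-1/2}I\preceq W\preceq(\tau-m)^{-1/2}I$, put $R=WH_1^{1/2}$. Let $G$ be standard Gaussian on $(\mathcal NR^\top)^\perp$. If $N_i$ is an orthonormal basis of $\mathcal NR^\top$, then
$$\mathbb EG^\top YG=\tau I-F(W),\qquad F(W)=\sum_iN_i^\top YN_i.$$
The matrix $F(W)$ is positive semidefinite with trace at most $m$. It is continuous in $W$ because $R$ is invertible. By Brouwer's theorem, $W\mapsto(\tau I-F(W))^{-1/2}$ has a fixed point. Use this $W$, and set $Z_1=GR$.

Then $\mathbb EZ_1^\top YZ_1=H_1$, and the support of $Z_1$ is $\mathcal N^\perp$. The squared singular values of $R$ lie in $[1/(2d),1/(\eta d)]$, so the same holds for the nonzero eigenvalues of the covariance of $Z_1$. Comparison with an unrestricted standard Gaussian gives $\mathbb EZ_1Z_1^\top\preceq\|R\|_F^2I_d$. Moreover, for large $d$,
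$$\|R\|_F^2\le\operatorname{tr}(\tau I-F(W))^{-1}\le\frac1\tau\Big(k_1+\frac m{\tau-m}\Big)\le\frac{k_1+2k/\beta+2/\eta}{d}\le\frac{k_1+k_2/2}{d}.$$

Consequently, $C_2=(pI-\mathbb EZ_1Z_1^\top)/k_2$ lies between $I/(2d)$ and $I/(\eta d)$. Let $Z_2$ have independent centered Gaussian columns of covariance $C_2$, independent of $Z_1$. Taking $T=I$ in (4) gives $\operatorname{tr}X=k-p\tau$. Hence
$$\operatorname{tr}(YC_2)=\frac{p\tau-\operatorname{tr}H_1}{k_2}=\frac{p\tau-k_1+\operatorname{tr}X}{k_2}=1.$$
This proves (5).

*Step 4: the equations.* For $x\in\mathbb R^{d\times k}$, put $V=V_0+Y^{1/2}\mathcal C^{1/2}x$. Consider the polynomials
$$f_{T,B}(x)=\langle VV^\top-pI,T\rangle+\langle V^\top V-I_k,B\rangle.$$
Here $T\in\mathcal T$, and $B$ is symmetric with its last $k_2$ diagonal entries summing to zero.

At a common zero, $T=I$ gives $\operatorname{tr}(V^\top V-I_k)=0$. The admissible $B$ and $I_k$ together span all symmetric matrices, so $V^\top V=I_k$. Taking $T=S_a$ then shows that $VV^\top$ is fair. It remains to verify the hypotheses of Theorem 4.

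By (4) and (5), each $f_{T,B}$ has mean zero when $x$ is standard Gaussian. It therefore has the required form. With $\tilde T=Y^{1/2}TY^{1/2}$, its coefficients are
$$Q=\mathcal C^{1/2}\mathcal K\mathcal C^{1/2},\qquad \mathcal K(Z)=\tilde TZ+YZB,\qquad \ell=\mathcal C^{1/2}(Y^{1/2}V_0B).$$
The matrix $T$ contributes no linear term, because $\mathcal C$ vanishes on $\mathcal N$.

*Step 5: a lower bound on $\|Q\|_F$.* Let $\nu^2=k\|\tilde T\|_F^2+d\|B\|_F^2$ and $\alpha=\|\Pi\mathcal K\Pi\|_F$. The range of $\Pi$ contains all matrices supported on the last $k_2$ columns. On this subspace, the compressions of the two terms of $\mathcal K$ are orthogonal, by the condition on $B$. Thus $\alpha^2\ge k_2\|\tilde T\|_F^2$, and $\sqrt k\|\tilde T\|_F\le\alpha/\sqrt\eta$.

Let $\mathcal K'(Z)=YZB$. The triangle inequality gives $\|\Pi\mathcal K'\Pi\|_F\le2\alpha/\sqrt\eta$. Every eigenvalue of $B$ is repeated at least $d-r$ times in $\mathcal K'$, and $\Pi$ has corank at most $m$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $B$. By Cauchy interlacing, the eigenvalues of the compression of $\mathcal K'$ in positions
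$$(i-1)(d-r)+1,\ \dots,\ i(d-r)-m$$
are at least $\lambda_i$. The same argument applies to the negative eigenvalues. By (3), $\|\Pi\mathcal K'\Pi\|_F^2\ge\eta d\|B\|_F^2$.

It follows that $\sqrt d\|B\|_F\le2\alpha/\eta$ and $\nu\le3\alpha/\eta$. By (5),
$$\|Q\|_F\ge\frac\alpha{2d}\ge\frac{\eta\nu}{6d}.\tag{6}$$

*Step 6: the linear terms and the coherence.* Since $\|V_0\|^2\le\theta$, (5) and (6) give
$$\|\ell\|^2\le\frac{\theta\|B\|_F^2}{\eta d}\le36\,\theta\eta^{-3}\|Q\|_F^2.$$

Take a basis of pairs $(T,B)$ that is orthonormal for $\nu$, with corresponding operators $\mathcal K_i$ and $Q_i$. The sum $\sum_i\mathcal K_i^2$ does not depend on this basis. We may therefore compute it from pairs of the forms $(T,0)$ and $(0,B)$. The squares of an orthonormal basis of all symmetric $k\times k$ matrices sum to $\frac{k+1}2I$. Together with Lemma 4, this gives
$$\Big\|\sum_i\mathcal K_i^2\Big\|\le\frac\beta k+\frac kd.$$
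By the singular value decomposition, we may also choose the basis so that the $Q_i$ are orthogonal. Normalizing them and using (5) and (6),
$$\sigma(\mathcal Q)\le\Big(\frac{6d}\eta\Big)^2\|\mathcal C\|^2\Big(\frac\beta k+\frac kd\Big)\le36\,\eta^{-4}\Big(\frac\beta k+\frac kd\Big).$$
Both this quantity and $36\theta\eta^{-3}$ are $o(d^{-1/100})$. Since $D=dk\le d^2$, Theorem 4 applies with $\kappa=1/400$. ∎

**Proof of Theorem 3.** Let $d$ be large. For $k\le d^{1/6}$, apply Theorem 2. For $d^{1/6}<k\le d^{2/3}$, apply Proposition 1, noting that $b_k=(1+O(d^{-1/6}))k^2/2$.

For $k>d^{2/3}$, write $k$ as a sum of integers in $[q,2q)$, where $q=\lfloor d^{2/3}\rfloor$. We choose fair projections of these ranks in turn, each inside the orthogonal complement of the previous ones. The matrices $S_a$ remain traceless on each complement, because the removed projections are fair.

The complement always has dimension $d'\in[d-k,d]$, so $d'\ge d/2$. Each part $k'$ satisfies $\sqrt{2d'}\le k'\le4d'^{2/3}$. Also,
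$$m\le(1-5d^{-1/100})(d-k)\le(1-4d'^{-1/100})d'.$$
Proposition 1 thus applies at every stage, and the sum of the projections is fair.

The limit follows from Theorem 2 when $k\le d^{1/6}$. Otherwise $\min\{b_k,d\}\to\infty$, and it follows from Theorem 1 and the bound just proved. ∎

### A.3 Proof of Section 4

Below, $g,g',\gamma$ are independent standard Gaussian vectors, and $\nabla$ denotes the Jacobian with respect to $g$. We use three standard inequalities. They hold for every $q\ge1$ and every seminorm $|\cdot|$.

- **(G1)** For a polynomial map $F$, we have $\mathbb E|F(g)-\mathbb EF(g)|^q\le(\pi/2)^q\,\mathbb E|\nabla F(g)g'|^q$ (Pisier, 1986).
- **(G2)** For a fixed matrix $B$, we have $\mathbb E|Bg|^q\le\|B\|^q\,\mathbb E|\gamma|^q$. This follows from $BB^\top\preceq\|B\|^2I$ and Jensen's inequality.
- **(G3)** Let $G$ be a centered Gaussian matrix with at most $D\ge2$ rows and columns. The $L^q$ norm of $\|G\|$ is at most $C_q\sqrt{\log D}\,\max\{\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\}^{1/2}$. This follows by integrating the tail bound for Gaussian series in Tropp (2012).

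**Proof of Theorem 4.** The bound on $\ell$ implies that $Q$ determines $\ell$ linearly. Take an orthonormal basis $Q_1,\dots,Q_N$ of $\mathcal Q$, with corresponding vectors $\ell_a$ and polynomial map $f=(f_a)_a$. Then $N=\operatorname{tr}\sum_aQ_a^2\le D$. Define
$$Q(y)=\sum_ay_aQ_a,\qquad A(x)=[Q_1x,\dots,Q_Nx],\qquad L=[\ell_1,\dots,\ell_N],\qquad J(x)=A(x)+L.$$
We have $A(x)y=Q(y)x$ and $A(x)^\top u=A(u)^\top x$. The hypotheses give $\|A(x)\|_F\le\rho\|x\|$ and $\|L\|\le\rho$. Furthermore,
$$f(x-u)=f(x)-2J(x)^\top u+A(u)^\top u.\tag{7}$$

We write $\xi\lesssim a$ if $\|\xi\|_{L^q}\le C(\log D)^Ca$ for every $q\ge1$. Here $C$ depends only on $q$ and on the step number $j$ below. Such bounds can be added, and by Hölder's inequality they can be multiplied.

*Step 1: basic estimates.* Uniformly over fixed unit vectors $v$,
$$\|Q(\gamma)\|\lesssim\rho,\qquad\|A(g)\|\lesssim1,\qquad\|A(g)^\top v\|\lesssim\rho,\qquad\|A(Q(\gamma)g)\|\lesssim\rho.\tag{8}$$
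The first two follow from (G3), since $\mathbb EA(g)^\top A(g)=I_N$ and $\mathbb EQ(\gamma)^2=\mathbb EA(g)A(g)^\top=\sum_aQ_a^2$. The third follows from $A(g)^\top v=A(v)^\top g$ and $\|A(v)\|_F\le\rho$. The fourth follows from the first two by applying (G2) conditionally on $\gamma$.

We also have
$$\|A(g)^\top A(g)-I_N\|\lesssim\rho.\tag{9}$$
By (G1), it suffices to bound $G=A(g)^\top A(g')$. Conditionally on $g$, this matrix is Gaussian, and $\|\mathbb E_{g'}GG^\top\|\le\rho^2\|A(g)\|^2$. For every unit vector $y$,
$$\mathbb E_{g'}\|Gy\|^2=\|Q(y)A(g)\|_F^2=\mathbb E_\gamma\|Q(y)Q(\gamma)g\|^2\le\mathbb E_\gamma\|A(Q(\gamma)g)\|^2.$$
Now (G3), (8) and Jensen's inequality give (9).

*Step 2: successive corrections.* For each $j\ge0$, we construct a polynomial map $x=x(g)$ with mean zero and a deterministic matrix $\Xi$. With $y=f(x)$, they will satisfy
$$\|A(x-g)\|\lesssim\rho,\qquad\|\operatorname{Cov}(x-g)\|\lesssim\rho^2,\qquad\|\nabla x\|\lesssim1,\tag{10}$$
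$$\|\nabla y\|\lesssim\rho^j,\qquad\mathbb Ey_a=\langle Q_a,\Xi\rangle,\qquad\|\Xi\|\lesssim\rho^{j+1}.\tag{11}$$
For $j=0$, take $x=g$ and $\Xi=0$.

Given $x$ and $\Xi$ at step $j$, set
$$\Lambda=\Xi-\mathbb E[A(g)\nabla y]+Q(y-\mathbb Ey),\qquad u=\tfrac12\big(\Lambda g-\mathbb E[\Lambda g]\big),\qquad x^+=x-u.$$
Then $\mathbb Eu=0$, and
$$2\nabla u=\Lambda+A(g)\nabla y,\qquad 2\,\mathbb E\nabla u=\Xi.\tag{12}$$

The third bound in (8) gives $\|\mathbb E[A(g)\nabla y]\|\lesssim\rho^{j+1}$. Applying (G1), and then (G2) conditionally on $g$, gives $\|Q(y-\mathbb Ey)\|\lesssim\rho^{j+1}$. Therefore $\|\Lambda\|\lesssim\rho^{j+1}$ and $\|\nabla u\|\lesssim\rho^j$.

By (12),
$$2A(\nabla u\,g')=A(\Lambda g')+A\big(Q(\nabla y\,g')g\big).$$
Conditionally on $g$, (G2) bounds the moments of the two terms by those of $\|\Lambda\|\|A(g')\|$ and $\|\nabla y\|\|A(Q(\gamma)g)\|$. Hence (G1) and (8) give $\|A(u)\|\lesssim\rho^{j+1}$.

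For a fixed unit vector $v$,
$$2\|(\nabla u)^\top v\|\le\|\Lambda\|+\|\nabla y\|\,\|A(g)^\top v\|\lesssim\rho^{j+1}.$$
Applying (G1) to $v^\top u$ gives $\|\operatorname{Cov}u\|\lesssim\rho^{2j+2}$. These bounds prove (10) for $x^+$.

Let $y^+=f(x^+)$. Differentiating (7) and using (12),
$$\nabla y^+=\big(I-J(x)^\top A(g)\big)\nabla y-J(x)^\top\Lambda-2A(u)^\top(\nabla x-\nabla u).$$
We have $\|J(x)-A(g)\|\lesssim\rho$ by (10). Together with (9), this shows that each of the three terms is $\lesssim\rho^{j+1}$.

Gaussian integration by parts gives $2\,\mathbb Eug^\top=2\,\mathbb E\nabla u=\Xi$. Taking expectations in (7) and using $\mathbb Eu=0$, we obtain $\mathbb Ey_a^+=\langle Q_a,\Xi^+\rangle$, where
$$\Xi^+=\mathbb Euu^\top-2\,\mathbb Eu(x-g)^\top.$$
The two covariance bounds and the Cauchy–Schwarz inequality give $\|\Xi^+\|\lesssim\rho^{j+2}$. This proves (11) at step $j+1$.

*Step 3: an exact zero.* Take $j=\lceil1/\kappa\rceil$. Since the $Q_a$ are orthonormal, $\|\mathbb Ey\|\le\|\Xi\|_F\le\sqrt D\|\Xi\|$. By (G1) and (11),
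$$\|f(x)\|\lesssim\sqrt D\rho^j\le D^{-1/2}.$$
By (9) and (10), we also have $\|J(x)^\top J(x)-I\|\lesssim\rho$.

For large $D$, Markov's inequality therefore gives a point $x$ at which $\|f(x)\|\le1/2$ and all $N$ singular values of $J(x)$ are at least $1/2$. We may also assume that $\rho\le1/2$. Let $R$ be a right inverse of $2J(x)^\top$ with $\|R\|\le1$. Since $\|A(u)^\top u\|\le\rho\|u\|^2$, the continuous map
$$u\mapsto R\big(f(x)+A(u)^\top u\big)$$
sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point $u$, and (7) gives $f(x-u)=0$. ∎
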